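# Sampling Dependent Error Bounds in Every Norm: Independent Column Sampling Nearly Matches Adaptive Sampling for Estimating Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a sum $\sum_i\phi_i(a_i)$ over the columns of a matrix, such as a Gram matrix or a matrix product, from a few of its columns. The error is the worst-case expected error in an arbitrary norm. Each column ranges over its own known set of at most $2^B$ values, and no constraint links different columns.

We give an error bound that depends on the sampling probabilities and is nearly tight for every choice of them. We then show that optimizing this bound nearly matches all adaptive algorithms. If an adaptive algorithm reads $\ell$ columns, then for every $\delta\in(0,1]$, independent sampling of $O_\delta(\ell(\ell B)^\delta)$ columns achieves its error up to a factor depending only on $\delta$. For linear maps of bounded real data, $\ell\,\mathrm{polylog}(\ell)$ independent samples achieve its error up to $O(\log^2\ell)$. These factors do not depend on the norm, its dimension, or the number of columns. An example shows that $\ell^{1+o(1)}$ independent samples cannot always come within a constant factor. The results concern the number of columns read, not running time.

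## 1. Introduction

Let $A=(a_1,\dots,a_n)$ be a matrix whose columns are costly to read. Many randomized matrix algorithms read a few columns in order to estimate a sum
$$F(A)=\sum_{i=1}^n\phi_i(a_i),$$
where the $\phi_i$ are known maps into a normed space. Examples are $AA^\top$, a product $AV$, and the solution of a least squares problem as a function of the responses. The standard method is to sample columns independently according to scores $\mathbf s=(s_1,\dots,s_n)$.

Yang, Zhang, Jin and Zhu (2015) bounded the spectral error of column subset selection by a function of $\mathbf s$, and then chose $\mathbf s$ by optimizing that bound. They asked for sampling dependent bounds for other randomized matrix algorithms. The value of such a program depends on two questions. Does the bound reflect the true error? And are the best scores as good as a method that picks each column after seeing the previous ones?

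We answer both questions for every sum and every norm, provided the columns are constrained separately and each has at most $2^B$ possible values. We define one quantity $\epsilon(\mathbf s)$ and prove three facts about it.

1. It bounds the best error attainable with scores $\mathbf s$ from below and from above, up to small factors in the error and the sample size (Theorem 1).
2. Its minimum over $\mathbf s$ nearly matches the error of every adaptive algorithm (Theorem 2). Hence so does one round of independent sampling (Theorem 3).
3. Some loss in this comparison is unavoidable, and it must depend on both $\ell$ and $B$ (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives the separating example, and Section 6 contains the remaining proofs.

## 2. Related Work

**Upper bounds for particular sums.** Sampling bounds for matrix products and Gram matrices go back to Drineas, Kannan and Mahoney (2006) and Rudelson and Vershynin (2007). Yang et al. (2015) apply the matrix Bernstein inequality to a sampled product while keeping the scores free. Each of these results analyzes one reweighted estimator in a particular norm.

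**Optimality.** For least squares with Euclidean error, near-optimal sample sizes in the worst case over design matrices are known (Chen and Price, 2019; Dereziński et al., 2019; Dolbeault and Chkifa, 2023). More is known for a scalar sum. Mathé (1995) found the optimal Monte Carlo error for integration. Ma et al. (2021) determine the minimax error for bounded values under every sampling distribution, up to constants. Aronow and Lopatto (2026) find the optimal design for unbiased estimation of a bounded total.

**Entropy bounds.** Metric entropy governs minimax rates when the loss is comparable to the statistical distance (Birgé, 1983; Yang and Barron, 1999). In our problem the two are unrelated. The closest work is by Hu, Peale and Reingold (2022). They characterize sample complexity for binary outcomes, a fixed sampling distribution and an arbitrary class of tests, up to factors polynomial in the inverse accuracy. Such factors can be polynomial in $\ell$.

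**Adaptivity.** Adaptive randomized algorithms can be polynomially better than nonadaptive ones for linear problems. Heinrich (2024) showed this for function values on $L_p$ balls with finite $p$, where one constraint links all the values. For general linear measurements, see Kunsch, Novak and Wnuk (2023) and Krieg, Novak and Ullrich (2024). To our knowledge, no earlier result excludes a polynomial gain in arbitrary norms, even for inputs in $[-1,1]^n$.

**Borrowed ideas.** Our proofs use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). They also hide one instance among independent copies, as in direct sum arguments (Bar-Yossef et al., 2004). The example uses the secret sharing scheme of Shamir (1979).

## 3. Preliminaries

Column $i$ takes values in a set $\mathcal A_i$ with $|\mathcal A_i|\le2^B$, where $B\ge1$. Every $A\in\prod_i\mathcal A_i$ is a possible input. The maps $\phi_i$ take values in a finite-dimensional real normed space.

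An **adaptive algorithm** may use randomness and all earlier answers to choose the next column, to stop, and to form its output $\widehat F$. Its *cost* is the largest expected number of columns read, over all inputs. Its *error* is $\max_A\mathrm E\|\widehat F-F(A)\|$.

**Independent sampling** with scores $\mathbf s\in[0,\infty)^n$ reads column $i$ with probability $\min(1,s_i)$, independently over $i$. We write $\mathrm{err}(\mathbf s)$ for the smallest error of any estimator based on this sample.

A *profile* $\mu=(\mu_1,\dots,\mu_n)$ consists of a distribution $\mu_i$ on each $\mathcal A_i$. We view it as a function on $\Omega=\{(i,a):a\in\mathcal A_i\}$. For any real function $\xi$ on $\Omega$, put
$$\Phi\xi=\sum_{i,a}\xi(i,a)\phi_i(a).$$
Thus $\Phi\mu=F(A)$ when each $\mu_i$ is the point mass at $a_i$.

Logarithms are natural unless marked, and $C$ denotes a sufficiently large absolute constant. We use entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$, with their chain rules and the following standard facts.

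- For any fixed law $Q$, we have $I(J;Z)\le\mathrm E\,\mathrm{KL}(\mathrm{law}(Z\mid J)\,\|\,Q)$.
- If $Z$ and $Z'$ are independent given $J$, then $I(J;Z,Z')\le I(J;Z)+I(J;Z')$.

With $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, we also have
$$\mathrm{Hel}^2(p,q)\le \mathrm{KL}(p\|q)\le\big(2+\log\max(p/q)\big)\,\mathrm{Hel}^2(p,q).\tag{1}$$
The second inequality follows from $u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2$.

## 4. Main Result

For two profiles, define
$$D_{\mathbf s}(\mu,\nu)=\sum_{i:\,0<s_i<1}s_i\,\mathrm{KL}(\mu_i\|\nu_i)$$
if $\mu_i=\nu_i$ whenever $s_i\ge1$, and $D_{\mathbf s}(\mu,\nu)=\infty$ otherwise. Let $e_k(S)$ be the infimum of the radii $r$ such that $2^{k-1}$ closed balls of radius $r$ cover $S$. Our sampling dependent quantity is
$$\epsilon(\mathbf s)=\sup_{\nu}\ \sup_{k\in\{1,2,\dots\}}\ e_k\big(\{\Phi\mu:\ D_{\mathbf s}(\mu,\nu)\le k\}\big).$$
For a sample size $\ell$ and an oversampling factor $\kappa$, write
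$$\Lambda=1+\frac{\log(\ell B)}{\log\kappa}.$$

**Theorem 1.** *Let $\mathbf s$ be any scores, and let $\ell\ge2$ be an integer with $\sum_i\min(1,s_i)\le\ell$.*

*(a) $\mathrm{err}(\mathbf s)\ge\epsilon(8\mathbf s)/40$.*

*(b) If $\kappa\ge(2+\log(\ell B))^C$, then $\mathrm{err}(\kappa\mathbf s)\le C^\Lambda\,\epsilon(\mathbf s)$.*

*(c) If $\kappa\ge(2+B+\log\ell)^C$, then $\mathrm{err}(\kappa\mathbf s)\le C\Lambda\,\epsilon(\mathbf s)$.*

**Remark (real data).** Theorems 1–3 also hold when column $i$ ranges over a polytope with at most $2^B$ vertices and $\phi_i$ is affine. In that case $\epsilon$ is computed from the vertices. The proofs of Theorems 1(a) and 2 use only vertex inputs. The proofs of Theorem 1(b) and (c) estimate $\Phi\mu$ for an arbitrary profile, so they apply once each column read is written as a convex combination of vertices.

### 4.1 More about the quantity $\epsilon(\mathbf s)$

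For scalar data the definition has a simple geometric form.

**Lemma 1.** *Let $F(b)=Tb$ for a linear map $T$ and $b\in[-1,1]^n$. Put*
$$\epsilon_T(\mathbf s)=\sup_{k\ge1}e_k\Big(\Big\{Tx:\ |x_i|\le\mathbf 1[s_i<1]\ \text{for all } i,\ \ \sum_is_ix_i^2\le k\Big\}\Big).$$
*Then $\epsilon_T(\mathbf s)\le\epsilon(\mathbf s)\le2\epsilon_T(\mathbf s)$.*

*Proof.* A sign with mean $x$ has relative entropy at most $x^2$ with respect to a fair sign. This gives the first inequality. If $\mu_i$ and $\nu_i$ have means $b_i$ and $b_i'$, Pinsker's inequality gives $\mathrm{KL}(\mu_i\|\nu_i)\ge(b_i-b_i')^2/2$. Taking $x=(b-b')/2$ gives the second. ∎

The ellipsoid in Lemma 1 contains the perturbations about which the sample carries little information. The cube contains the perturbations that can occur. The cube keeps the bound finite even when some scores vanish.

### 4.2 Optimizing the error bound

**Theorem 2.** *Suppose an adaptive algorithm has cost at most $\ell$, where $\ell\ge2$, and error at most $\Delta$. For every $\kappa\ge(2+\log\ell)^C$ there are scores with*
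$$\sum_is_i\le\kappa\ell\qquad\text{and}\qquad\epsilon(\mathbf s)\le C\Big(1+\frac{\log\ell}{\log\kappa}\Big)\Delta.$$

Apply Theorem 2 with oversampling $\sqrt\kappa$. Then apply Theorem 1 with oversampling $\sqrt\kappa$ and sample size $\lceil\sqrt\kappa\,\ell\rceil$. After enlarging $C$, this gives our central result.

**Theorem 3.** *Suppose an adaptive algorithm has cost at most $\ell$, where $\ell\ge2$, and error at most $\Delta$. For every $\kappa\ge(2+\log(\ell B))^C$ there are scores with $\sum_is_i\le\kappa\ell$ and*
$$\mathrm{err}(\mathbf s)\le C^\Lambda\Delta.$$
*If also $\kappa\ge(2+B+\log\ell)^C$, the bound improves to $C\Lambda^2\Delta$.*

In particular, for $\delta\in(0,1]$, independent sampling of $O_\delta(\ell(\ell B)^\delta)$ columns achieves error $2^{O(1/\delta)}\Delta$. The next theorem limits how far this can be improved.

**Theorem 4.** *For all integers $U,K\ge1$ and $Q\ge16$, there is a problem with*
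$$B\le C\big((Q+1)^{K-1}\log(2UK)+U^2\log Q\big)$$
*that has the following two properties.*

- *An adaptive algorithm of cost at most $\ell=C(UK)^6Q^U\log Q$ has error at most $6$.*
- *If $\sum_i\min(1,s_i)\le Q^{U+1/2}/4$, then $\mathrm{err}(\mathbf s)\ge3UK/32$.*

**Remark.** Fix $U$ and $K$, and let $Q\to\infty$. Then even $O(\ell^{1+1/(3U)})$ independent samples lose a factor $UK/64$.

- For $K=1$ we have $B=O(\log\ell)$. So $\ell^{1+o(1)}$ samples do not give a universal constant factor, even for short columns.
- For $K=U$ we have $B\le\ell$. So the factor $2^{O(1/\delta)}$ above cannot be reduced below order $\delta^{-2}$.
- For $U=1$ the loss grows with $K$. So the dependence on $B$ cannot be dropped.

### 4.3 Subsequent applications

**Least squares in any norm.** Let $M$ be a known design matrix and let the responses satisfy $b\in[-1,1]^n$. The solution is $M^\dagger b$, and $B=1$. Lemma 1 and Theorem 1 with $T=M^\dagger$ give a two-sided sampling dependent bound in every norm. The largest error in a coefficient and the largest error in a fitted value are two examples. By Theorem 3, any active learning method using $\ell$ labels is matched within $O(\log^2\ell)$ by $\ell\,\mathrm{polylog}(\ell)$ independently sampled labels. The same holds for every other linear map of bounded data.

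**Spectral approximation.** Take $\phi_i(a)=av_i^\top$ or $\phi_i(a)=aa^\top$, with the spectral norm. The sets $\mathcal A_i$ can encode any prior knowledge about individual columns, such as their lengths, supports or coarse approximations. Theorem 3 says that independent sampling uses this knowledge almost as well as any adaptive method for estimating $AV$ or $AA^\top$.

**Evaluating many models.** Let $a_i$ be a class label, and let $\phi_i(a_i)$ list the losses of a finite family of classifiers on example $i$. With the maximum norm, the task is to estimate all their total losses simultaneously. The factors in Theorem 3 do not depend on the size of the family.

## 5. A Separating Example

Before the general analysis, we prove Theorem 4.

**Gadgets.** Choose $g$ with $UK\le g<2UK$ such that $g+1$ is a power of two. Let $\mathbb F$ be the field with $g+1$ elements, and let $V_k=\mathbb F^{(Q+1)^{k-1}}$.

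A *gadget* has $K$ layers. Each layer has $Q$ groups, and each group has $g$ columns indexed by $y\in\mathbb F\setminus\{0\}$. A *key* assigns a slope $\gamma_{k,z}\in V_k$ to each group $z$ of each layer $k$. The *intercept* $\sigma_k\in V_k$ lists all slopes of the layers below $k$, padded by one zero. The *share* of column $(k,z,y)$ is $\sigma_k+y\gamma_{k,z}$. Two shares from one group determine $\sigma_k$, and hence all shares in the lower layers.

**The problem.** There are $U$ levels. Level $u$ has $Q^u$ cells, each containing $Q^{U-u}$ gadgets. An *address* $j=(j_1,\dots,j_U)$ names one cell at each level. A column in layer $k$ is either blank or holds an address and an element of $V_k$. This gives the stated bound on $B$.

A *hypothesis* $f$ consists of an address $j$ and a key for every gadget in the cells named by $j$. On the columns of those cells it predicts the value $(j,\text{share})$. Define
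$$F_f(A)=\sum_{u=1}^U\ \operatorname*{avg}_{\text{gadgets in }j_u}\ \sum_{k=1}^K(\text{fraction of layer }k\text{ on which }A\text{ agrees with }f).$$
The target is the vector $(F_f)_f$ in the maximum norm. It is a sum over columns.

**The adaptive algorithm.** Let $T=\lceil Cg^4\log Q\rceil$. In each layer of each gadget, read $T$ random groups and list the intercepts determined by pairs of columns within them. Then read $T$ fresh random columns in each layer. Consider the following events.

1. Every intercept that arises from at least a $1/g$ fraction of the groups of a layer is listed. There are at most $g^3$ such intercepts per layer.
2. For every address and every listed intercept, the fresh samples estimate the agreement in each lower layer of that gadget within $1/g$.
3. The fresh samples estimate the frequency of every address in every cell within $1/g$.

Each individual requirement fails with probability at most $2e^{-T/g^2}$, using Hoeffding's inequality for the last two. There are at most $Q^{U^2}$ addresses, so the number of requirements is $\exp(O(g^2\log Q+\log T))$. Thus all of them hold with probability at least $1-1/g$.

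Call $j$ *active at level $u$* if its empirical frequency in cell $j_u$ is at least $1/g$. At most $gQ^u$ addresses are active at level $u$. For each of them, read the cells $j_{u+1},\dots,j_U$ completely. This costs at most
$$gQ^u\cdot2Q^{U-u-1}\cdot KQg=2Kg^2Q^U$$
per level. The total cost is therefore $O(g^6Q^U\log Q)$.

To estimate $F_f$, find the first level at which its address is active.

- For earlier levels, or for all levels if there is no active one, output zero. The resulting error is at most $2UK/g\le2$.
- For later levels, output the exact value.
- In each gadget of the first active level, let $k^*$ be the highest layer whose intercept under $f$ is listed, with $k^*=0$ if there is none. Use the empirical agreements below $k^*$ and zero elsewhere.

In a layer above $k^*$, fewer than a $1/g$ fraction of the groups have two agreements with $f$. So the agreement of that layer is at most $2/g$. Each gadget of the first active level thus has error at most $1+2K/g\le3$. The total error is at most $5$, simultaneously for all $f$. The failure event adds at most $UK/g\le1$ to its expectation.

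**Independent sampling.** Assume all $s_i\le1$. At each level choose the cell of least total score. Call a group in these cells *light* if its total score is at most $1/(2K\sqrt Q)$. By Markov's inequality, at least half of the groups in each chosen cell are light.

Draw $f$ with this address and with independent uniform keys. Let $A_f$ agree with $f$ on the light groups and be blank elsewhere.

Fix a column in a light group. The probability that its group contains a sampled column is at most $1/8$. The probability that some light group of its gadget contains two sampled columns is at most $KQ/(8K^2Q)\le1/8$.

Suppose neither event occurs. The fixed column and the sampled nonblank columns of its gadget then lie in distinct groups. Replacing the slopes of those groups by the corresponding shares, layer by layer, is a bijection of the key space. So the share of the fixed column is uniform given all observations.

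Let $f'$ be an independent copy of $f$ given the observations. At each light column, $f$ and $f'$ disagree with probability at least $\frac34\cdot\frac12$. An estimator has the same expected error on $A_f$ and on $A_{f'}$, so
$$2\,\mathrm{err}(\mathbf s)\ge\mathrm E\big[F_f(A_f)-F_f(A_{f'})\big]\ge\frac{UK}2\cdot\frac38 .$$
This proves Theorem 4. ∎

## 6. Analysis

For the upper bounds, we give the estimator a short message about the input. Each new batch of samples allows the message to be shortened, until none is needed. For Theorem 2, we use the adaptive algorithm to describe $\Phi\mu$ with little information whenever $\mu$ is close to a known profile. Both lower bound arguments rest on the following form of Fano's inequality.

**Lemma 2.** *If $\epsilon(\mathbf s)>r>0$, there are a profile $\nu$, an integer $k\ge1$, and profiles $\mu^1,\dots,\mu^N$ with $D_{\mathbf s}(\mu^j,\nu)\le k$, such that for uniform $J$,*
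$$I(J;Z)\le k/8\quad\Longrightarrow\quad\mathrm E\|Z-\Phi\mu^J\|\ge r/8 .$$

*Proof.* For some $\nu$ and $k$, a greedy choice gives $N=2^{k-1}+1$ such profiles whose images are more than $r$ apart. Suppose the expected error is less than $r/8$. Then $\|Z-\Phi\mu^J\|\le r/2$ with probability more than $3/4$. Under the product of the marginals of $J$ and $Z$, this event has probability at most $1/N$.

By data processing, $I(J;Z)$ is at least the relative entropy between coins of bias $3/4$ and $1/N$. For $k=1$ this exceeds $0.13$. For $k\ge2$ it is at least $\frac34\log N-0.563$. In both cases it exceeds $k/8$. ∎

### 6.1 Bounding $\mathrm{err}(\mathbf s)$ from below

Apply Lemma 2 to $8\mathbf s$. Fix arbitrary values for the columns with $s_i\ge1/8$. This translates all the points $\Phi\mu^j$ by one vector. Draw the other columns independently from $\mu^J$. The sample has information at most $k/8$ about $J$.

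Given $J$, let $A'$ be an independent copy of $A$, and let $S$ be the sampled set. Replacing $A$ by $A'$ outside $S$ changes neither the estimate nor the joint law of the input and $S$. Hence
$$\mathrm E\Big\|\sum_{i\notin S}\big(\phi_i(a_i)-\phi_i(a_i')\big)\Big\|\le2\,\mathrm{err}(\mathbf s).$$
By Jensen's inequality we may replace $\mathbf 1[i\notin S]$ by $1-s_i$, which is at least $1/2$ on the random columns. Given $J$, the summands are independent and symmetric. The contraction principle therefore gives $\mathrm E\|F(A)-F(A')\|\le4\,\mathrm{err}(\mathbf s)$.

The estimate is thus within $5\,\mathrm{err}(\mathbf s)$ of $\mathrm E[F(A)\mid J]$ in expectation. Lemma 2 gives $r\le40\,\mathrm{err}(\mathbf s)$, which proves Theorem 1(a). ∎

### 6.2 Bounding $\mathrm{err}(\kappa\mathbf s)$ from above

Columns with $s_i\ge1$ are always read, so we remove them. Fix $r>\epsilon(\mathbf s)$ and write $D=D_{\mathbf s}$. Let $\mathsf u$ be the uniform profile, so that $D(\mu,\mathsf u)\le\ell B$ for every $\mu$.

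**Lemma 3.** *Let $\rho,\nu$ be random profiles taking finitely many values, with $\mathrm ED(\rho,\nu)\le d$ for some $d\ge1$. There is a message $M=M(\rho,\nu)$ with $H(M)\le3d$, such that $(M,\nu)$ determines a point within $r$ of $\Phi\rho$. Moreover,*
$$\|\Phi(\rho-\nu)\|\le2r\max(1,D(\rho,\nu)).\tag{2}$$

*Proof.* Send $k=\max(1,\lceil D(\rho,\nu)\rceil)$ and the index of a ball containing $\Phi\rho$ in a fixed cover for $(\nu,k)$. Assigning probability $2^{-k}2^{-(k-1)}$ to each such message shows that $H(M)\le(2d+1)\log2\le3d$.

By convexity, $\nu+(\rho-\nu)/\max(1,D(\rho,\nu))$ has divergence at most $1$ from $\nu$. Its image and $\Phi\nu$ lie in one ball of radius $r$, which gives (2). ∎

**Reduction to a stream.** Given a profile $\mu$, let $o_1,o_2,\dots$ be i.i.d. with law $P_\mu$. This law gives $(i,a)$ probability $s_i\mu_i(a)/\ell$ and puts the remaining mass on a dummy symbol. Then $\mathrm{KL}(P_\mu\|P_\nu)=D(\mu,\nu)/\ell$.

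In a stream of Poisson length with mean $\kappa\ell$, the columns appear independently with probabilities $1-e^{-\kappa s_i}\le\min(1,\kappa s_i)$. So such a stream can be simulated from our sample. With probability at least $1-e^{-\kappa\ell/8}$, its length is at least $N=\lfloor\kappa\ell/2\rfloor$. Otherwise we output $\Phi\mathsf u$, which by (2) adds at most $2r$ to the expected error.

It remains to estimate $\Phi\mu$ from $O_N$, where $O_t=(o_1,\dots,o_t)$. Estimators with values in $\{\Phi\mu\}$ form a compact convex set, on which the risk is convex and continuous. By the minimax theorem, it suffices to treat a random $\mu$ with an arbitrary finitely supported prior. Put
$$\nu_t=\mathrm E[\mu\mid O_t],\qquad\tau=\lceil\sqrt\kappa\rceil .$$

**Proof of Theorem 1(b).** We construct deterministic times $t_j$ and messages $M_j=M_j(\mu,O_{t_j})$ with $H(M_j)\le m_j$. Each comes with an estimate $Z_j=Z_j(M_j,O_{t_j})$ of expected error $E_j$. Lemma 3 applied to $(\mu,\mathsf u)$ starts the construction with $t_0=0$, $m_0=3\ell B$ and $E_0\le r$.

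For $t\ge t_j$, let $\rho_t=\mathrm E[\mu\mid M_j,O_t]$. The law of $o_{t+1}$ given $(M_j,O_t)$ is $P_{\rho_t}$. Therefore
$$\sum_{t=t_j}^{t_j+\tau\ell-1}\frac{\mathrm ED(\rho_t,\nu_t)}\ell=\sum_{t=t_j}^{t_j+\tau\ell-1}I(M_j;o_{t+1}\mid O_t)\le m_j .$$
Choose $t=t_{j+1}$ in this window with $\mathrm ED(\rho_t,\nu_t)\le m_j/\tau$. Jensen's inequality gives $\mathrm E\|\Phi\rho_t-Z_j\|\le E_j$, so $\mathrm E\|\Phi(\mu-\rho_t)\|\le2E_j$.

If $m_j\le\tau$, stop and output $\Phi\nu_t$. This uses no message, and by (2) its error is at most $2E_j+4r$. Otherwise apply Lemma 3 to $(\rho_t,\nu_t)$, which gives
$$m_{j+1}=3m_j/\tau\le\kappa^{-1/4}m_j,\qquad E_{j+1}\le2E_j+r .$$
There are at most $6\Lambda$ rounds. They use at most $6\Lambda\tau\ell\le N$ observations, and the final error is at most $C^\Lambda r$. ∎

**Proof of Theorem 1(c).** To avoid doubling the error in each round, we follow one fixed random vector. Let $\mu'$ be an independent copy of $\mu$ given $O_N$, and put $\xi=\Phi(\mu-\mu')$. The error of $\Phi\nu_N$ is at most $\mathrm E\|\xi\|$. Messages may now depend on $(\mu,\mu',O_N)$. Define
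$$Y_j=\mathrm E\big\|\mathrm E[\xi\mid M_j,O_{t_j}]\big\| .$$
Let $t_0=0$, and let $M_0$ consist of the messages of Lemma 3 for $(\mu,\mathsf u)$ and $(\mu',\mathsf u)$. We may take $m_0=6\ell B$. Since $M_0$ determines $\xi$ within $2r$, we have $\mathrm E\|\xi\|\le Y_0+4r$.

Given $(M_j,O_t)$, let $\rho_t$ and $\rho_t'$ be the conditional means of $\mu$ and $\mu'$, and let $p_t$ be the conditional law of $o_{t+1}$. Sum over the same window as before. The chain rule gives $\sum_t\mathrm E\,\mathrm{KL}(p_t\|P_{\nu_t})\le m_j$. Joint convexity of relative entropy gives
$$\sum_t\mathrm E\,\mathrm{KL}(p_t\|P_{\rho_t})\le\sum_tI(M_j;o_{t+1}\mid\mu,O_t)\le m_j .$$
By (1) and the triangle inequality for Hellinger distance,
$$\sum_t\mathrm E\sum_is_i\,\mathrm{Hel}^2(\rho_{t,i},\nu_{t,i})\le4\ell m_j .$$
The same holds for $\rho_t'$, because $(\mu',O_N)$ and $(\mu,O_N)$ have the same law.

Put
$$\tilde\nu_t=\Big(1-\frac1{\tau\ell}\Big)\nu_t+\frac{\mathsf u}{\tau\ell},\qquad L=2+\log(\tau\ell2^B).$$
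Then $\mathrm{Hel}^2(\nu_{t,i},\tilde\nu_{t,i})\le2/(\tau\ell)$. By (1) and $m_j\ge1$, some $t=t_{j+1}$ in the window satisfies
$$\mathrm E\big[D(\rho_t,\tilde\nu_t)+D(\rho_t',\tilde\nu_t)\big]\le\frac{L(16m_j+8)}\tau\le d:=\frac{24Lm_j}\tau .$$
Conditioning on more observations can only increase the expected norm of a conditional mean. So $Y_j\le\mathrm E\|\Phi(\rho_t-\rho_t')\|$.

If $d\le1$, then (2) gives $Y_j\le8r$, and we stop. Otherwise let $M_{j+1}$ consist of the messages for $(\rho_t,\tilde\nu_t)$ and $(\rho_t',\tilde\nu_t)$. It is a function of $(M_j,O_t)$, and together with $O_t$ it determines $\Phi(\rho_t-\rho_t')$ within $2r$. The tower property gives
$$Y_j\le Y_{j+1}+4r .$$
The assumption on $\kappa$ gives $m_{j+1}=6d\le\kappa^{-1/4}m_j$. So there are again at most $6\Lambda$ rounds, and $\mathrm E\|\xi\|\le C\Lambda r$. ∎

### 6.3 Constructing the scores

We now turn to Theorem 2. Put $\theta=\kappa^{1/10}$. The assumption on $\kappa$ ensures
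$$\theta\ge200+10\log_2(9\theta^3\ell).\tag{3}$$
Set $\beta=1/(4\theta)$ and $W=9\theta\ell$.

Choose a value $a_i^0\in\mathcal A_i$ and translate $\phi_i$ so that $\phi_i(a_i^0)=0$. A *partial input* $y$ has entries $y_i\in\mathcal A_i\cup\{\bot\}$, where $\phi_i(\bot)=0$. Its domain is $\{i:y_i\ne\bot\}$. A read of $y$ is a *hit* if the answer is not $\bot$. For weights $w_i$, write $w(y)$ for the total weight of the domain.

**Lemma 4.** *There are weights $w_i>0$ with $\sum_iw_i\le W$, and a randomized procedure, with the following properties. The procedure first draws a set $\mathcal M$ of masked columns, with $\Pr(i\in\mathcal M)\le\beta$ for each $i$. It then adaptively reads entries of a partial input $y$ outside $\mathcal M$. For every $y$, in expectation:*

- *it makes at most $2\ell$ reads and at most $w(y)$ hits;*
- *it estimates $\sum_{i\notin\mathcal M}\phi_i(y_i)$ within $2\Delta$.*

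*Proof.* Let $\mathcal Y$ be the finite set of partial inputs with nonempty domain. Consider the compact convex set
$$\mathcal K=\Big\{\alpha\in[0,\infty)^{\mathcal Y}:\ \sum_{y:\,y_i\ne\bot}\alpha_y\le\beta\ \text{ for all }i\Big\}.$$
For $\alpha\in\mathcal K$, let $\Pi$ be a Poisson process on $\mathcal Y\times[0,1]$ with intensity $\alpha\otimes dt$. It defines an input $A(\Pi)$ as follows. Column $i$ is *owned* by the earliest point whose domain contains $i$, and takes that point's value. An unowned column takes the value $a_i^0$.

Add a point $(y,t)$ with uniform $t$, and run the adaptive algorithm on $A(\Pi\cup\{(y,t)\})$. Let $h(y,\alpha)$ be the expected number of columns read that the added point owns. This is continuous in $\alpha$, since the count is at most $n$ and the law of $\Pi$ is continuous in total variation.

Each column has at most one owner. The Mecke formula for Poisson processes therefore gives
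$$\sum_y\alpha_yh(y,\alpha)=\mathrm E\sum_{x\in\Pi}\#\{\text{columns read and owned by }x\}\le\ell .$$
By Kakutani's fixed point theorem, some $\alpha^*\in\mathcal K$ maximizes $\alpha\mapsto\sum_y\alpha_yh(y,\alpha^*)$ over $\mathcal K$. This linear program has value at most $\ell$. Its dual gives weights $w_i'\ge0$ such that
$$\beta\sum_iw_i'\le\ell,\qquad h(y,\alpha^*)\le w'(y)\quad\text{for all }y.$$
Put $w_i=2w_i'+\theta\ell/n$.

The procedure draws $\Pi$ using $\alpha^*$, and draws a uniform $t$. It masks the columns owned by points earlier than $t$. Let $y^0$ have the same domain as $y$, with values $a_i^0$. The procedure runs the algorithm on $A(\Pi\cup\{(y,t)\})$ and on $A(\Pi\cup\{(y^0,t)\})$, and outputs the difference.

Each unmasked column of either input is determined by one read of $y$. The two true sums differ by $\sum_{i\notin\mathcal M}\phi_i(y_i)$. Finally, every hit is a column owned by the added point, so the expected number of hits is at most $2w'(y)$. ∎

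Our scores are $\mathbf s=\theta^8w$, so $\sum_is_i\le\kappa\ell$. From now on we consider only columns with $s_i<1$. These satisfy $w_i\le\beta\le1/8$.

A *subprofile* is a function $\zeta\ge0$ on these columns with $|\zeta_i|:=\sum_a\zeta(i,a)\le1$. Put $w(\zeta)=\sum_iw_i|\zeta_i|$. To *draw $y$ from $\zeta$* means to set $y_i=a$ with probability $\zeta(i,a)$, and $y_i=\bot$ otherwise, independently over $i$.

**Lemma 5.** *Every subprofile satisfies $\|\Phi\zeta\|\le8\Delta(1+8w(\zeta))$.*

*Proof.* Among part of the inputs there is little to estimate. Precisely, let $r$ be the largest value of $\|\sum_i\phi_i(y_i)\|$ over partial inputs with $w(y)\le1/4$, and take a maximizing $y$. Run the procedure with the same randomness on $y$ and on the empty input. The outputs coincide if there is no hit, which has probability at least $3/4$.

Put $p_i=\Pr(\text{no hit and }i\notin\mathcal M)\ge1/2$. Jensen's inequality gives $\|\sum_ip_i\phi_i(y_i)\|\le4\Delta$. The vector $\sum_i2(1-p_i)\phi_i(y_i)$ is a convex combination of sums over restrictions of $y$, so it has norm at most $r$. Thus $r\le4\Delta+r/2$, and $r\le8\Delta$.

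A general $y$ splits into at most $1+8w(y)$ parts of weight at most $1/4$. Draw $y$ from $\zeta$ and take expectations. ∎

Put
$$R=\lceil\log W/\log\theta\rceil,\qquad\Delta_1=(2R+136)\Delta .$$
By (3), $2R+136\le\theta$.

Suppose a subprofile is a sum of nonnegative parts,
$$\zeta=\zeta^{(1)}+\dots+\zeta^{(R+1)},\qquad w(\zeta^{(j)})\le v\theta^{1-j},\qquad v\le W.$$
We process it in $R$ rounds, starting from $\eta^1=\zeta^{(1)}$. In round $j$, draw a fresh $y$ from $\eta^j$ and run the procedure, reading each entry at most once. Let $S_j$ be the set read and $\mathcal M_j$ the masked set. Let $Z_j$ be the output minus $\sum_{i\in S_j}\phi_i(y_i)$. Carry the read and masked columns forward by setting
$$\eta^{j+1}=\zeta^{(j+1)}+\eta^j\,\mathbf 1_{S_j\cup\mathcal M_j}.$$
The *transcript* consists of the procedure's own randomness and the answers it receives.

**Lemma 6.** *Round $j$ makes at most $2v\theta^{1-j}$ hits in expectation, so the total is at most $4v$. The estimate $Z=\sum_{j\le R}Z_j$ is a function of the transcript alone, and $\mathrm E\|Z-\Phi\zeta\|\le\Delta_1$.*

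*Proof.* Condition on $\eta^j$. The decision to read $y_i$ does not depend on $y_i$. So $\mathrm E\sum_{i\in S_j}|\eta_i^j|$ equals the expected number of hits, which is at most $w(\eta^j)$.

Since $w_i\le\beta$, the read columns carry expected weight at most $\beta w(\eta^j)$ forward. The masked columns satisfy the same bound. Hence
$$\mathrm Ew(\eta^{j+1})\le v\theta^{-j}+\frac{\mathrm Ew(\eta^j)}{2\theta},$$
and induction gives $\mathrm Ew(\eta^j)\le2v\theta^{1-j}$.

Given the transcript through round $j$, the unread entries retain their original laws. By Jensen's inequality, $Z_j$ estimates $\Phi(\eta^j\mathbf 1_{(S_j\cup\mathcal M_j)^c})$ within $2\Delta$ in expectation. These targets sum to $\Phi(\zeta-\eta^{R+1})$. Finally, $\mathrm Ew(\eta^{R+1})\le2$, so Lemma 5 bounds the omitted part by $136\Delta$. ∎

### 6.4 Bounding $\epsilon(\mathbf s)$

Fix a profile $\nu$ and a random index $J$ with finitely many values. We treat large and small relative perturbations of $\nu$ separately.

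**Lemma 7.** *Let $\zeta=\zeta^J$ be a subprofile that vanishes wherever $\nu$ does. Put $\lambda=1+\log_+(\zeta/\nu)$, and suppose that always*
$$\sum_{i,a}w_i\,\zeta(i,a)\lambda(i,a)\le m,\qquad m>0.$$
*Then some $Z$ satisfies $I(J;Z)\le2\theta^2m+2/\theta$ and $\mathrm E\|Z-\Phi\zeta\|\le\Delta_1$.*

*Proof.* Let $v=\min(m,W)$ and $\lambda_0=m/v$. Split $\zeta$ into $R+1$ parts according to the value of $\lambda$, at the thresholds $\lambda_0\theta,\dots,\lambda_0\theta^R$. Part $j$ has weight at most $v\theta^{1-j}$, so Lemma 6 applies. In round $j$ we have $\eta^j\le\zeta$, and $\lambda\le\lambda_0\theta^j$ on the support of $\eta^j$.

Put $\gamma=1/(\theta^2\ell)$. Compare the transcript with one in which a read of column $i$ returns $a$ with probability $\gamma\nu(i,a)$, and $\bot$ otherwise. This reference law does not depend on $J$. A read of column $i$ in round $j$ contributes relative entropy at most
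$$|\eta_i^j|\big(\lambda_0\theta^j+\log(1/\gamma)\big)+2\gamma .$$
The bounds on hits and reads, together with (3), give
$$I(J;Z)\le2R\theta m+4m\log(1/\gamma)+4\gamma\ell R\le2\theta^2m+2/\theta .\qquad∎$$

**Lemma 8.** *Let $f=f^J:\Omega\to[-1,1]$ always satisfy*
$$\sum_{i,a}w_i\,\nu(i,a)f(i,a)^2\le m,\qquad m\ge\theta^{-2}.$$
*Then some $Z$ satisfies $I(J;Z)\le\theta m$ and $\mathrm E\|Z-\Phi(f\nu)\|\le\theta^3\Delta$.*

*Proof.* Let $P=\lceil\log_2(W\theta^2)\rceil$, so that $P+1\le\theta/5$ by (3). Partition $\Omega$ into
$$\Omega_p=\{2^{-p-1}<\mathrm Ef^2\le2^{-p}\}\quad(0\le p<P),\qquad\Omega_P=\{\mathrm Ef^2\le2^{-P}\}.$$
It suffices to treat each class with information at most $m$ and error at most $5\theta^2\Delta$, using independent randomness for different classes.

Fix $p$, and put $\rho=\nu\mathbf 1_{\Omega_p}$ and $K=2^p$. Then $v:=w(\rho)\le2Km$.

*Superposing copies.* Let $J_1=J$, and let $J_2,\dots,J_K$ be independent copies. Take independent fair signs $\sigma_j$, and put $f_j=\sigma_jf^{J_j}$. On $\Omega_p$ define, pointwise,
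$$G=\psi\Big(\sum_jf_j\Big)\,\chi\Big(\sum_jf_j^2\Big),$$
where $\psi$ clips to $[-\theta,\theta]$ and $\chi(x)=\min(1,(2-x/\theta)_+)$. Let $G_{-j}$ be the same expression with copy $j$ omitted.

We have $|G-G_{-j}|\le|f_j|+f_j^2\le2|f_j|$. Both $G$ and $G_{-j}$ vanish where $\sum_jf_j^2>2\theta+1$. Hence, at every point,
$$\sum_j(G-G_{-j})^2\le12\theta .\tag{4}$$

Put $q=\frac12+G/(4\theta)$, which lies in $[\frac14,\frac34]$. Apply Lemma 6 to $\zeta=\zeta^{(1)}=q\rho$, and call its estimate $\widehat Z$. Output
$$Z=\sigma_1\Big[4\theta\big(\widehat Z-\tfrac12\Phi\rho\big)-\Phi(G_{-1}\rho)\Big].$$

*Information.* Each $\eta^j$ is the restriction of $q\rho$ to a set of columns determined by the transcript. Answer a read of such a column in two stages. First propose $a$ with probability $\rho(i,a)$. If a value is proposed, accept it using a coin of bias $q(i,a)$. Include the proposals and coins in the transcript. Every coin produces a hit with probability at least $1/4$, so the expected number of coins is at most $16v$.

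Condition on $\sigma_1$ and on the other copies, all of which are independent of $J$. For the reference transcript, replace $G$ by $G_{-1}$ in the coin biases. Two coins with biases $q,q'\in[\frac14,\frac34]$ have relative entropy at most $\frac{16}3(q-q')^2$. Therefore
$$I(J;Z)\le\frac1{3\theta^2}\,\mathrm E\sum_{\text{coins}}(G-G_{-1})^2 .$$
The actual transcript depends on the copies only through the symmetric function $G$. So this expectation is unchanged if $1$ is replaced by any $j$. Averaging over $j$ and using (4),
$$I(J;Z)\le\frac{12\theta\cdot16v}{3\theta^2K}\le\frac{128m}\theta\le m .$$

*Error.* The output estimates $\sigma_1\Phi((G-G_{-1})\rho)$ within $4\theta\Delta_1\le4\theta^2\Delta$ in expectation. At a given point, $G-G_{-1}=f_1$ unless
$$\Big|\sum_{j\ge2}f_j\Big|>\theta-1\qquad\text{or}\qquad\sum_{j\ge2}f_j^2>\theta-1 .$$
On $\Omega_p$ we have $\sum_j\mathrm Ef_j^2\le1$. Use $\cosh x\le1+x^2$ and $e^{x^2}\le1+2x^2$ for $|x|\le1$. Markov's inequality then bounds the exceptional probability by $(2e+e^2)e^{1-\theta}$, which is at most $1/W$ by (3).

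The function $G-G_{-1}-f_1$ is bounded by $3$ in absolute value. Thus the positive and negative parts of $(G-G_{-1}-f_1)\rho/3$ are subprofiles of expected weight at most $1$. By Lemma 5, the discrepancy adds at most $432\Delta\le\theta^2\Delta$ to the error. Since $\sigma_1f_1=f$, the lemma follows. ∎

**Proof of Theorem 2.** Let $0<r<\epsilon(\mathbf s)$. Take $\nu$, $k$ and $\mu=\mu^J$ from Lemma 2, and put $m=k/\theta^8$. The profiles agree on columns with $s_i\ge1$. On the others, write $\mu=(1+x)\nu$, with $x=0$ where $\nu=0$. Then
$$\sum_{i,a}w_i\,\nu(i,a)\,\varphi(x(i,a))\le m,\qquad\varphi(x)=(1+x)\log(1+x)-x .$$
Differentiation shows that $\varphi(x)\ge x^2/3$ for $|x|\le1$, and $\varphi(x)\ge x(1+\log x)/3$ for $x\ge1$.

Decompose
$$\mu-\nu=\theta^{-3}f\nu+\zeta^+-\zeta^-,$$
where
$$f=\theta^3x\,\mathbf 1[|x|\le\theta^{-3}],\qquad\zeta^\pm=x_\pm\,\nu\,\mathbf 1[|x|>\theta^{-3}].$$
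The function $f$ satisfies the hypothesis of Lemma 8 with parameter $3\theta^6m\ge\theta^{-2}$. Each $\zeta^\pm$ is a subprofile satisfying the hypothesis of Lemma 7 with parameter $3\theta^3m$.

Generate the three estimates independently given $J$, combine them according to the decomposition, and add $\Phi\nu$. The result $Z$ satisfies
$$I(J;Z)\le3\theta^7m+12\theta^5m+\frac4\theta\le\frac{8k}\theta\le\frac k8$$
and
$$\mathrm E\|Z-\Phi\mu\|\le\Delta+2\Delta_1\le3\Delta_1 .$$
Lemma 2 gives $r\le24\Delta_1$. Since $R=O(1+\log\ell/\log\kappa)$, the theorem follows. ∎

## 7. Discussions and Open Problems

Theorem 2 relies on the separate constraints on the columns, because Lemma 4 assembles one valid input from pieces of many. Our results therefore do not cover relative error guarantees under a joint constraint on the columns. They also concern estimating the whole sum. They do not assert optimality for a task that needs less, such as finding its largest coordinate or a leading eigenspace.

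Two questions remain open. The first is the exact loss at sample size $O_\delta(\ell(\ell B)^\delta)$, which lies between order $\delta^{-2}$ and $2^{O(1/\delta)}$. Proving Theorem 1(c) under the weaker assumption of Theorem 1(b) would make the lower bound tight. The second is computational. Our scores and estimators come from fixed point and minimax arguments, and we do not know for which norms they can be found efficiently.

## 8. Conclusions

For sums over separately constrained columns of finite description length, one entropy quantity describes the error of independent sampling for all scores and all norms, up to the factors in Theorem 1. Optimizing it matches every adaptive algorithm within a factor depending only on $\delta$, at oversampling $O_\delta((\ell B)^\delta)$. In general, that factor must grow as $\delta$ tends to zero.
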